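# Minimax Rates for Online Optimization with Window Budgets: Static and Moving Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with an adversarial long-term budget, against benchmarks that balance the budget over windows of $K$ rounds. For a static benchmark, Liakopoulos et al. (2019) obtained regret $O(\sqrt T+KT/V)$ with constraint residual $O(\sqrt{VT})$, for $K<V<T$. Under the same assumptions, we show that the least residual compatible with regret $O(\sqrt T)$ is
$$\Theta\Big(\sqrt{T\log T}+\min\big\{T,\ K\log(2+K/\sqrt T)\big\}\Big)$$
for every $K$. We then let the benchmark move with path length $P$, and require the optimal regret $O(\sqrt{T(1+P)})$. If the windows are disjoint, we again determine the least residual up to constant factors. Apart from logarithms, the windows add $\min\{K\sqrt{1+P},\sqrt{KT}\}$ to it. If the windows slide, they add only $\tilde O(K)$, however far the benchmark moves. An explicit first-order algorithm attains all these rates up to logarithms. The bounds do not depend on the dimension and need no Slater condition.

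## 1. Introduction

An advertiser chooses bids $x_t$ in rounds $t=1,\dots,T$. After each choice, the market reveals a loss $f_t(x_t)$ and the amount $g_t(x_t)$ by which spending exceeded the allowance for that round. The advertiser wants a small total loss and a small *residual* $\sum_t g_t(x_t)$. Competitors influence both functions, so we allow them to be arbitrary convex functions.

A natural standard of comparison is the best plan that balances its budget over periods of $K$ rounds. The plan may be static or may follow the market. The periods may be all stretches of seven consecutive days, or only calendar weeks. We ask how much an online algorithm must overspend to compete with each kind of plan.

### 1.1. Related work

Mannor et al. (2009) showed that regret and residual cannot both be sublinear if the benchmark balances its budget only over the whole horizon. Liakopoulos et al. (2019) introduced the $K$-benchmark, and their COLD algorithm makes both quantities sublinear for $K=o(T)$. For $K=1$, Sinha & Vaze (2024) used an exponential Lyapunov function to obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$, even when only positive violations are summed. Freezing the action for $K$ rounds extends their result to general $K$ at the cost of a factor $\sqrt K$ in both bounds.

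Without constraints, the optimal regret against benchmarks of path length $P$ is $\Theta(\sqrt{T(1+P)})$ (Zinkevich, 2003; Zhang et al., 2018). Moving benchmarks that are feasible in every round were studied by Lekeufack & Jordan (2024), among others.

The closest results come from learning with knapsacks. There the budget is hard, a null action is available, and the ratio of reward to cost is bounded. Braverman et al. (2025) considered disjoint windows, with a benchmark that changes freely between windows, and proved the rate $\tilde\Theta(T/\sqrt K+\sqrt{KT})$. Braverman et al. (2026) proved the rate $\Theta((\sqrt T+D)\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within $D$ of a schedule. Their result anticipates, for finite classes, both the additive dependence on $K$ and the shape of our term $K\sqrt{1+P}$. Our setting has no null action, no bound on the value of a unit of budget, and no bound on the dimension.

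| Source | Benchmark | Regret | Residual |
|---|---|---|---|
| Liakopoulos et al. (2019) | static | $O(\sqrt T+KT/V)$ | $O(\sqrt{VT})$ |
| Sinha & Vaze (2024), frozen actions | static | $O(\sqrt{KT})$ | $O(\sqrt{KT}\log T)$ |
| Theorem 1 | static | $O(\sqrt T)$ | $\Theta(\sqrt{T\log T}+\min\{T,K\log(2+K/\sqrt T)\})$ |
| Theorem 1 | moving, disjoint windows | $O(\sqrt{TN})$ | $\tilde\Theta(\sqrt{TN}+\min\{K\sqrt N,\sqrt{KT}\})$ |
| Theorem 2 | moving, sliding windows | $O(\sqrt{TN})$ | $\tilde\Theta(\sqrt{TN}+K)$ |

*Table 1. Guarantees for windows of length $K$, with $N=1+P$. Theorem 1 also determines the logarithms in the fourth row.*

### 1.2. Our contributions

Our main result determines the minimax residual at optimal regret, up to universal constants. It covers the $K$-benchmark for every $K$, and moving benchmarks with disjoint windows for every $K$ and $P$.

We also show that sliding and disjoint windows have the same rate for static benchmarks but polynomially different rates for moving ones.

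The strategy that is optimal up to constants in all regimes comes from a minimax argument, and we do not claim that it is efficient. We therefore also give an explicit algorithm. It uses the same feedback as COLD, matches or improves every point of COLD's tradeoff, and is optimal up to logarithms in all the cases above.

## 2. OCO with long-term budget constraints

### 2.1. Problem formulation and assumptions

In round $t$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$ and then observes $f_t$ and $g_t$. The learner knows $T$, the window length $K\le T$, and a path bound $P\ge0$. Write $N=1+P$.

- **(A1)** $\mathcal X$ is convex and compact, with diameter at most $1$.
- **(A2)** $f_t$ and $g_t$ are convex, with subgradients of norm at most $1$ throughout $\mathcal X$, and $|g_t|\le1$.
- **(A3)** The benchmark class under consideration is nonempty.

For the $K$-benchmark, these are the assumptions of Liakopoulos et al. (2019) after rescaling.

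### 2.2. Performance metric

Divide the horizon into consecutive *blocks* of $K$ rounds. The last block may be incomplete. The block containing $t$ ends at $e(t)=\min\{T,K\lceil t/K\rceil\}$.

**Definition 1 (Benchmarks).** Let $u_1,\dots,u_T\in\mathcal X$ satisfy $\sum_{t<T}\|u_{t+1}-u_t\|\le P$. The sequence is a *sliding benchmark* if $\sum_{t\in I}g_t(u_t)\le0$ for every interval $I$ of $K$ rounds. It is a *disjoint benchmark* if this holds for every complete block $I$.

Every sliding benchmark is a disjoint benchmark. The $K$-benchmark is the best sliding benchmark with $P=0$. Regret and residual are
$$\mathrm{Reg}_n(u)=\sum_{t\le n}\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{Ctr}(n)=\sum_{t\le n}g_t(x_t).$$

**Definition 2 (Minimax residual).** $C_{\rm sl}(R)$ is the infimum of all $C$ with the following property. For every $d$ and $\mathcal X$, some algorithm guarantees, on all instances satisfying (A1)–(A3), that $\mathrm{Ctr}(T)\le C$ and that $\mathrm{Reg}_T(u)\le R$ for every sliding benchmark $u$. We define $C_{\rm dj}(R)$ likewise for disjoint benchmarks.

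Thus $C_{\rm sl}\le C_{\rm dj}$. It suffices to consider deterministic algorithms. By convexity, playing the mean action of a randomized algorithm does at least as well as that algorithm does in expectation, on every fixed instance.

## 3. The algorithm

A multiplier driven directly by spending also reacts to bursts that the benchmark will repay within the window. We therefore subtract from the queue a *reserve* $y_t$, which estimates the benchmark's unpaid burst.

Write $f'_t,g'_t$ for the subgradients at $x_t$, and let $\hat g_t(x)=g_t(x_t)+\langle g'_t,x-x_t\rangle$. Then $\hat g_t\le g_t$ and $|\hat g_t|\le2$ on $\mathcal X$. A *reserve rule* has a scale $B$, and after round $t$ it supplies $y_t$ and a vector $c_t$. Given a regret target $R\in[\sqrt{TN},T]$, set
$$W=32R,\quad L=2\ln(6+2T/W),\quad V=32\max\{\sqrt{TN/L},\,B\},\quad \delta=VL/T.$$
If $\delta>1$, run projected gradient descent on the losses with step $\sqrt{N/T}$. Otherwise run the following.

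**Lagrangian Descent with a Reserve (LDR).** Start with $x_1\in\mathcal X$, $Q_0=M_0=y_0=0$ and $\lambda_0=\Lambda_0=W/V$. After round $t$, set
$$
\begin{aligned}
Q_t&=\sum_{s\le t}g_s(x_s)-y_t-\delta t, & M_t&=\max\{M_{t-1},Q_t\},\\
\lambda_t&=\frac WV\,e^{(Q_t-M_t/2)/V}, & \Lambda_t&=\frac WV\,e^{M_t/(2V)},\\
v_t&=f'_t+\lambda_{t-1}g'_t+(\lambda_t-\lambda_{t-1})c_t, & x_{t+1}&=\Pi_{\mathcal X}\Big[x_t-\frac{4N}{V\Lambda_t}v_t\Big].
\end{aligned}
$$

The exponential multiplier follows Sinha & Vaze (2024). Our queue can decrease, and the term $M_t/2$ preserves part of the negative regret earned while it was high. This device comes from betting strategies that protect a running maximum (Dawid et al., 2011).

### 3.1. Reserve rules

**Zero rule** ($B=\sqrt{KT/L}$). Take $y_t=0$ and $c_t=0$.

**Ledger rule** ($B=K\sqrt N$). Keep the current block in a ledger and write off the preceding block at a constant rate:
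$$w_{t,s}=\min\Big\{1,\Big[1-\frac{t-e(s)}K\Big]^+\Big\},\qquad h_t=\sum_{s\le t}w_{t,s}\,\hat g_s .$$
Take $y_t=h_t(x_t)$ and $c_t=\nabla h_t$. The related idea of measuring spending against a current estimate of the benchmark appears in Braverman et al. (2026).

**Profile rule** ($K\ge2$, $\ell=\lceil\log_2K\rceil$, $B=32K\ell^2$). A sliding benchmark that leaves no budget unused must spend $K$-periodically. This rule learns the periodic pattern. On mean-zero functions on the cycle $\mathbb Z_K$, define the inner product
$$\langle q,r\rangle_*=\frac1{4K\ell}\sum_{a\in\mathbb Z_K}\sum_{i=1}^{K-1}\frac{(q(a+i)-q(a))(r(a+i)-r(a))}{i^2}.$$
Let $k_t$ represent evaluation at $t\bmod K$, so that $\langle k_t,q\rangle_*=q(t)$. Let $\mathcal Q$ be the set of mean-zero $q$ with $|q(a+1)-q(a)|\le1$ for all $a$. Starting from $q_0=0$, take $c_t=0$ and
$$y_t=q_{t-1}(t)+\tfrac12\|q_{t-1}\|_*^2,\qquad q_t=\Pi_{\mathcal Q}\big[q_{t-1}-\varepsilon_t(k_t+q_{t-1})\big],\qquad \varepsilon_t=1-\frac{\lambda_{t-1}}{\lambda_t}.$$
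The projection is in $\|\cdot\|_*$, and is a convex quadratic program in $K$ variables.

## 4. Performance analysis

The rates are expressed through
$$\psi(z)=\min\{K\sqrt N\,z,\ \sqrt{KTz}\},\qquad A=\psi(1),$$
$$L_1=1+\ln(1+T/R),\qquad L_2=1+\ln(1+A/R).$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $K\le A\le T$. Also $L=\Theta(L_1)$.

**Proposition 1 (LDR performance).** *Let $\sqrt{TN}\le R\le T$. Use the zero or ledger rule against disjoint benchmarks, or any of the three rules against sliding benchmarks. Then for all $n\le T$ and all benchmarks $u$,*
$$\mathrm{Reg}_n(u)\le64R,\qquad \mathrm{Ctr}(n)\le96\max\{\sqrt{TNL},\,BL\}.$$

The better of the first two rules has residual $O(\sqrt{TNL_1}+\psi(L_1))$. The next bound replaces $\psi(L_1)$ by $\psi(L_2)$.

**Proposition 2 (Sharp upper bound).** *Let $\sqrt{TN}\le R\le T$. Some algorithm has regret at most $13R$ against all disjoint benchmarks, and residual at most $5\sqrt{TNL_1}+12\psi(L_2)$.*

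**Proposition 3 (Lower bounds).** *Let $\sqrt{TN}\le R\le T/24$, and let $J$ be an integer with $1\le J\le T/K$.*

1. *$C_{\rm sl}(R)=\Omega(\sqrt{TNL_1})$.*
2. *If $K\ge3$, then $C_{\rm sl}(R)\ge KJ/80-4^JR$.*
3. *If $K\ge2$ and $P\ge1$, then $C_{\rm dj}(R)\ge\psi(J)/96-4^JR$.*

**Theorem 1 (Minimax residual).** *Let $13\sqrt{TN}\le R\le T/24$, and put*
$$\Xi=\sqrt{TNL_1}+\min\big\{K\sqrt N\,L_2,\ \sqrt{KTL_2},\ T\big\}.$$
*With universal constants,*
$$C_{\rm dj}(R)=O(\Xi),\qquad C_{\rm dj}(R)=\Omega(\sqrt{TNL_1}),\qquad C_{\rm dj}(R)+R=\Omega(\Xi).$$
*Hence $C_{\rm dj}(R)=\Theta(\Xi)$ at the optimal regret $R=O(\sqrt{TN})$, and wherever $C_{\rm dj}(R)\ge R$. The same statements hold for $C_{\rm sl}$ when $P<1$, and so for the $K$-benchmark.*

Taking $P=0$ and $R=\Theta(\sqrt T)$ gives the formula in the abstract. For $K=\sqrt T$, balancing COLD's bounds gives $T^{5/6}$ for both quantities, and frozen actions give $\tilde O(T^{3/4})$. Theorem 1 gives regret $O(\sqrt T)$ and residual $\Theta(\sqrt{T\log T})$.

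LDR alone covers COLD's whole tradeoff. If COLD's parameter is $V_0\in(K,T)$, take $P=0$ and $R=\min\{T,\sqrt T+KT/V_0\}$. Then $L=O(\sqrt{V_0/K})$, so the ledger rule has residual $O(\sqrt{TL}+KL)=O(\sqrt{V_0T})$.

**Theorem 2 (Sliding windows).** *For $T\ge2$ and $N\le T$, LDR with a suitable rule achieves, against sliding benchmarks,*
$$\text{regret }O(\sqrt{TN})\qquad\text{and}\qquad\text{residual }O\big(\sqrt{TN\log T}+K\log^2(2K)\log T\big).$$
*Conversely, $C_{\rm sl}(R)=\Omega(\sqrt{TN}+K)$ whenever $\sqrt{TN}\le R\le T/24$ and $R=O(\sqrt{TN})$.*

For example, let $K=T^{3/4}$ and $P=T^{1/4}$. At optimal regret, the minimax residual is $\tilde\Theta(T^{3/4})$ for sliding windows and $\tilde\Theta(T^{7/8})$ for disjoint windows.

### 4.1. Outline of the proofs

For Proposition 1, we show that a large $\Lambda_n$ forces regret of order $-V\Lambda_n$. Regret is at least $-T$, so the queue stays bounded. The reserve controls the error caused by weighting the rounds of one window unequally.

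For Proposition 2, minimax duality gives one prior for regret and another for the residual. Their likelihood ratio is a martingale that acts as the price of budget. We bound the cost of the windows by the covariance between this price and the posterior mean of the benchmark. The lower bounds construct price martingales for which these estimates are tight.

## 5. Conclusion

At optimal regret, the minimax residual for the $K$-benchmark is now known up to constants, as is its extension to moving benchmarks with disjoint windows. Three questions remain open here: an efficient algorithm that is optimal up to constants in every regime, the exact logarithms in Theorem 2, and the part of the frontier where the residual is much smaller than the regret. Our rates are worst-case over the dimension, and may be smaller in fixed dimension.

## 6. Appendix with proofs

For any sequence, write $\Delta z_t=z_t-z_{t-1}$.

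### 6.1. Proof of Proposition 1

We use the standard estimate for projected gradient descent (Zinkevich, 2003). For nonincreasing steps $\eta_t$ and any $u$ of path length at most $P$,
$$\sum_{t\le n}\langle v_t,x_t-u_t\rangle\le\frac N{\eta_n}+\frac12\sum_{t\le n}\eta_t\|v_t\|^2.\tag{1}$$
It follows by summing the projection inequalities and using $\|x_{t+1}-u_{t+1}\|^2\le\|x_{t+1}-u_t\|^2+2\|u_{t+1}-u_t\|$.

If $\delta>1$, then (1) gives regret at most $\frac32\sqrt{TN}$, and the residual is at most $T<VL$. So assume $\delta\le1$. Since $\delta V=V^2L/T$, we have
$$V\ge\delta V\ge\max\{1024N,\ V^2/T\}.\tag{2}$$
For the zero rule, also $\delta V\ge1024K$. Hence $V\ge32K$ for every rule. Note that $\lambda_t\le\Lambda_t$, that $\Lambda_t$ is nondecreasing, and that $V\Lambda_t\ge W$.

Put $d_t=\Delta Q_t$. Since $0\le\Delta M_t\le[d_t]^+$, we have $|\Delta\ln\lambda_t|\le|d_t|/V$. Therefore
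$$|\Delta\lambda_t|\le\frac{2|d_t|}V\min\{\lambda_{t-1},\lambda_t\}\qquad\text{if }|d_t|\le V.\tag{3}$$
For a benchmark $u$, define
$$Z_n=\sum_{t\le n}\lambda_{t-1},\qquad E_n=\sum_{t\le n}\Big[\lambda_{t-1}\big(\hat g_t(u_t)-\Delta y_t\big)-\Delta\lambda_t\langle c_t,x_t-u_t\rangle\Big].$$

**Lemma 1 (Sufficient conditions).** *Proposition 1 holds for any rule such that, for all $t$, $n$ and benchmarks $u$,*
$$|y_t|\le2K,\qquad d_t^2\le\delta V/64,\qquad\|v_t\|\le2(1+\lambda_{t-1}),\tag{4}$$
$$E_n\le V\Lambda_n/4+\delta Z_n/2.\tag{5}$$

*Proof.* We claim that $\lambda_t+\Lambda_t\le\lambda_{t-1}e^{d_t/V}+\Lambda_{t-1}$. If $M_t=M_{t-1}$, this is an equality. Otherwise $\lambda_t=\Lambda_t=(\lambda_{t-1}e^{d_t/V}\Lambda_{t-1})^{1/2}$, and the claim is the AM–GM inequality.

By (2) and (4), $|d_t|\le V$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ and summing gives
$$\sum_{t\le n}\lambda_{t-1}d_t\ge V\Lambda_n-2W-\delta Z_n/64.$$
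Since $g_t(x_t)=d_t+\delta+\Delta y_t$, convexity of $f_t$ gives
$$\sum_{t\le n}\langle v_t,x_t-u_t\rangle\ge\mathrm{Reg}_n(u)+\sum_{t\le n}\lambda_{t-1}d_t+\delta Z_n-E_n.$$
By (1) and $\frac12\|v_t\|^2\le4(1+\lambda_{t-1}^2)$, the left side is at most
$$\frac{V\Lambda_n}4+\frac{16NT}W+\frac{16N}VZ_n\le\frac{V\Lambda_n}4+\frac W{64}+\frac{\delta Z_n}{64}.$$
Combining these bounds with (5), we obtain
$$\mathrm{Reg}_n(u)+V\Lambda_n/2\le2W+W/64.$$
As $V\Lambda_n\ge W$, regret is at most $2W=64R$.

Regret is also at least $-T$, so $We^{M_n/(2V)}\le6W+2T$. This says that $M_n\le VL$. Finally,
$$\mathrm{Ctr}(n)=Q_n+y_n+\delta n\le2VL+2K\le3VL.\qquad\square$$

To check (5), we use summation by parts:
$$\sum_{t\le n}\lambda_{t-1}\Delta z_t=\lambda_nz_n-\lambda_0z_0-\sum_{t\le n}\Delta\lambda_t\,z_t.\tag{6}$$

**Lemma 2 (Disjoint windows).** *The zero and ledger rules satisfy (4) and (5) against disjoint benchmarks.*

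*Proof.* The weights satisfy $\sum_sw_{t,s}\le K$. They are nonincreasing in $t$ and vanish for $t\ge s+2K$. For $s<t$, the difference $w_{t-1,s}-w_{t,s}$ equals $1/K$ if $s$ lies in the block preceding that of $t$, and is zero otherwise. So $H_t=\sum_{s\le t}w_{t,s}\hat g_s(u_s)$ satisfies
$$H_0=0,\qquad|H_t|\le2K,\qquad\hat g_t(u_t)\le\Delta H_t,$$
where the last inequality uses feasibility of $u$ on the preceding block.

*Zero rule.* Here $|d_t|\le2$, so (4) holds. By (3) and (6), $E_n\le2K\Lambda_n+8KZ_n/V$. This gives (5), because $\delta V\ge1024K$.

*Ledger rule, condition (4).* We have $|y_t|\le2K$, $\|c_t\|\le K$ and $d_1=-\delta$. For $t\ge2$, let $\bar g_t$ be the average of the $\hat g_s$ over the preceding block, or zero in the first block. Then
$$d_t=\bar g_t(x_t)-\delta-\big(h_{t-1}(x_t)-h_{t-1}(x_{t-1})\big).$$
Assuming inductively the bound on $v_{t-1}$, we get
$$|d_t|\le3+\frac{8KN}V\Big(1+\frac1{\Lambda_{t-1}}\Big)\le3+\frac{\sqrt N}4+\frac V{128\sqrt T}\le\frac{\sqrt{\delta V}}8.$$
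Here we used $V\ge32K\sqrt N$, then $V\Lambda_{t-1}\ge32\sqrt{TN}$, and then (2). The display also holds for $t=1$. Its first inequality and (3) give
$$K|\Delta\lambda_t|\le\frac{6K}V\lambda_{t-1}+\frac{16K^2N}{V^2}(\lambda_{t-1}+1)\le1+\lambda_{t-1}.$$
This bounds $v_t$ and completes the induction.

*Ledger rule, condition (5).* Since $y_t-\langle c_t,x_t-u_t\rangle=h_t(u_t)$, (6) gives
$$E_n\le4K\Lambda_n+\sum_{t\le n}\Delta\lambda_t\big(h_t(u_t)-H_t\big).$$
Expanding each $u_t-u_s$ into increments, the last sum equals
$$\sum_{r<n}\sum_{s\le r}\langle g'_s,u_{r+1}-u_r\rangle\sum_{t=r+1}^nw_{t,s}\Delta\lambda_t.$$
For $r\le t\le\min\{n,r+2K\}$, the definition of $Q$ gives $|Q_t-Q_r|\le8K$, and hence $M_t-M_r\le8K$. So $|\ln(\lambda_t/\lambda_r)|\le12K/V\le1$, and $|\lambda_t-\lambda_r|\le24K\Lambda_n/V$. By Abel summation, the innermost sum has absolute value at most $w_{r+1,s}\cdot24K\Lambda_n/V$. Thus
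$$E_n\le4K\Lambda_n+24K^2P\Lambda_n/V\le V\Lambda_n/4.\qquad\square$$

**Lemma 3 (Profile norm).** *For $q\in\mathcal Q$ and mean-zero $r$,*
$$|\langle q,r\rangle_*|\le\frac{\|r\|_1}{2K},\qquad\|q\|_*^2\le\frac K4,\qquad\|k_t+q\|_*^2\le110K\ell^2.$$

*Proof.* The first bound follows from $|q(a+i)-q(a)|\le i$ and $\sum_{i<K}1/i\le\ell$. The second follows from the first and $|q|\le K/2$.

For the third, let $\mathcal E=4K\ell\|r\|_*^2$ be the defining double sum, and let $m=\lfloor\log_2K\rfloor$. Put $I_0=\{t\}$ and $I_j=t+\{2^{j-1},\dots,2^j-1\}$ for $1\le j\le m$. Let $r_j$ be the mean of $r$ on $I_j$.

The pairs in $I_{j-1}\times I_j$ have separation less than $2^j$, and there are at least $2^{2j-3}$ of them. By Jensen's inequality, $(r_j-r_{j-1})^2$ is at most $8$ times their contribution to $\mathcal E$. These sets of pairs are disjoint, so $\sum_j(r_j-r_{j-1})^2\le8\mathcal E$. Comparing $I_m$ with the whole cycle in the same way gives $r_m^2\le K\mathcal E/|I_m|\le4\mathcal E$. Hence
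$$r(t)^2\le(\sqrt{8m}+2)^2\mathcal E\le96K\ell^2\|r\|_*^2.$$
So $\|k_t\|_*^2\le96K\ell^2$, and the triangle inequality finishes the proof. $\square$

**Lemma 4 (Sliding windows).** *The profile rule satisfies (4) and (5) against sliding benchmarks.*

*Proof. Condition (4).* Lemma 3 gives $|y_t|\le5K/8$, and the bound on $v_t$ is immediate. We show by induction that $|d_t|\le4$. By (3), this also gives $|\varepsilon_t|\le8/V$.

We have $y_1=0$, so $|d_1|\le2$. For $t\ge2$,
$$\Delta y_t=q_{t-1}(t)-q_{t-1}(t-1)+\big\langle k_{t-1}+\tfrac12(q_{t-1}+q_{t-2}),\ q_{t-1}-q_{t-2}\big\rangle_*.$$
Projection is nonexpansive and $V\ge1024K\ell^2$, so $|\Delta y_t|\le1+110K\ell^2|\varepsilon_{t-1}|\le2$. Thus $|d_t|\le4$, and (4) follows from (2).

*The benchmark's profile.* Let $\pi_t=g_t(u_t)$, extended to $t\le0$ by $\pi_t=\pi_{t+K}$. Define $G_t$ by $G_0=0$ and $\Delta G_t=\pi_t$. Then $G$ is $1$-Lipschitz, and $G_t\le G_{t-K}$ for all $t\le T$. With $\operatorname{dist}$ the distance on $\mathbb Z_K$, put
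$$\Gamma_t(a)=\min_{s\le t}\{G_s+\operatorname{dist}(a,s)\}.$$
The minimum is attained with $s>t-K$. The function $\Gamma_t$ is $1$-Lipschitz in $a$ and nonincreasing in $t$.

For $0\le i<K$, we have both $G_{t-i}\ge G_t-i$ and $G_{t-i}\ge G_{t-K}-(K-i)\ge G_t-(K-i)$. Hence $\Gamma_t(t)=G_t$.

Let $\bar\Gamma_t$ be the mean of $\Gamma_t$. Put $z_t=\Gamma_t-\bar\Gamma_t\in\mathcal Q$, $H_t=z_t(t)$ and $s_t=-\Delta\bar\Gamma_t\ge0$. Then
$$\pi_t=\Delta H_t-s_t,\qquad\|z_t-z_{t-1}\|_1\le2Ks_t.\tag{7}$$
In words, the profile can change only if the benchmark leaves budget unused.

*Condition (5).* Let $\Phi_t=\lambda_t\big(\frac12\|q_t\|_*^2-\langle q_t,z_t\rangle_*\big)$. Nonexpansiveness gives
$$\|q_t-z_t\|_*^2\le\|q_{t-1}-\varepsilon_t(k_t+q_{t-1})-z_t\|_*^2.$$
Multiply by $\lambda_t/2$, expand, and use $\lambda_t\varepsilon_t=\Delta\lambda_t$. This yields
$$\Phi_t\le\lambda_{t-1}\big(\tfrac12\|q_{t-1}\|_*^2-\langle q_{t-1},z_t\rangle_*\big)-\Delta\lambda_t(y_t-H_t)+55K\ell^2\lambda_t\varepsilon_t^2.$$
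By (7) and Lemma 3, the first term is at most $\Phi_{t-1}+\lambda_{t-1}s_t$. Since $\lambda_t\le2\lambda_{t-1}$, the last term is at most $7\lambda_{t-1}/V$. Also $\Phi_0=0$ and $\Phi_n\ge-\frac12\lambda_n\|z_n\|_*^2\ge-K\Lambda_n/8$. Summing,
$$\sum_{t\le n}\big[\Delta\lambda_t(y_t-H_t)-\lambda_{t-1}s_t\big]\le K\Lambda_n/8+7Z_n/V.$$
Now use $\hat g_t(u_t)\le\pi_t$, (7) and (6):
$$E_n\le\lambda_n(H_n-y_n)-\lambda_0H_0+K\Lambda_n/8+7Z_n/V\le2K\Lambda_n+7Z_n/V.$$
This implies (5). $\square$

Lemmas 1, 2 and 4 prove Proposition 1.

### 6.2. Proof of Proposition 2

We use minimax duality, as in Abernethy et al. (2009), followed by an entropy argument in the spirit of Russo & Van Roy (2016). We first bound the movement of posterior means.

**Lemma 5 (Posterior movement).** *Let $(\mathcal G_j)_{j=0}^n$ be a filtration, and let $Y_j\ge0$ be adapted and nondecreasing. Let $z_1,\dots,z_n$ be arbitrary random points of $\mathcal X$, with path length $\Pi$. Put $D_j=\|\mathbb E[z_j|\mathcal G_j]-\mathbb E[z_j|\mathcal G_{j-1}]\|$. Then*
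$$\mathbb E\sum_jY_jD_j^2\le\mathbb E\Big[Y_0\big\|z_1-\mathbb E[z_1|\mathcal G_0]\big\|^2+2(Y_n-Y_0)+2Y_n\Pi\Big].$$
*In particular, the sum is at most $2N\,\mathbb EY_n$ if $\Pi\le P$.*

*Proof.* Let $U_j=\|z_j-\mathbb E[z_j|\mathcal G_{j-1}]\|^2$ and $U'_j=\|z_j-\mathbb E[z_j|\mathcal G_j]\|^2$. By orthogonality, $\mathbb E[Y_{j-1}D_j^2]=\mathbb E[Y_{j-1}(U_j-U'_j)]$. Conditional means minimize squared error, so
$$\mathbb E[Y_jU_{j+1}]\le\mathbb E\big[Y_j\|z_{j+1}-\mathbb E[z_j|\mathcal G_j]\|^2\big]\le\mathbb E\big[Y_j(U'_j+2\|z_{j+1}-z_j\|)\big].$$
Sum over $j$, and bound each of $\sum_j\Delta Y_jU'_j$ and $\sum_j\Delta Y_jD_j^2$ by $Y_n-Y_0$. $\square$

#### 6.2.1. Reduction to two priors

Put $C=5\sqrt{TNL_1}+12\psi(L_2)$. A *scenario* is an instance together with one of its disjoint benchmarks. A strategy assigns a point of $\mathcal X$ to each history, so the strategies form a compact convex set in the product topology.

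Each scenario imposes two continuous convex constraints, $\mathrm{Reg}_T(u)\le13R$ and $\mathrm{Ctr}(T)\le C$. By compactness, it suffices to satisfy them on each finite set $\Omega$ of scenarios. By the minimax theorem, it then suffices to satisfy each convex combination of these constraints. By continuity, we may assume that all coefficients are positive.

So fix $\alpha>0$ and probability measures $\mathbb P_0,\mathbb P_1$ of full support on $\Omega$. We must find a strategy with
$$\mathbb E_0\,\mathrm{Reg}_T(u)+\alpha\,\mathbb E_1\,\mathrm{Ctr}(T)\le13R+\alpha C.\tag{8}$$

Let $\mathcal F_t$ be generated by the functions of rounds $1,\dots,t$. Let $p_t$ be $\alpha$ times the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal F_t$. This is a positive $\mathbb P_0$-martingale with $p_0=\alpha$, so
$$\mathbb P_0\big(\max_tp_t\ge z\big)\le\alpha/z.\tag{9}$$

#### 6.2.2. The strategy

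Let $\tau$ be the first block end at which $p_t>\alpha T/R$, or $T$ if there is none. The indicator $\chi_t=\mathbf 1\{t\le\tau\}$ is known at the start of the block of $t$. For $s\le e(t)$, define two points of $\mathcal X$:
$$m^t_s=\mathbb E_0[u_t|\mathcal F_s],\qquad n^t_s=\frac{\mathbb E_0[p_{e(t)}u_t|\mathcal F_s]}{p_s}=\mathbb E_1[m^t_{e(t)}|\mathcal F_s].$$
For $t\le\tau$, play $m^t_{t-1}$ if $p_{t-1}\le1$, and play $n^t_{t-1}$ otherwise. After $\tau$, run gradient descent on the $g_t$ alone, with step $\sqrt{N/T}$.

By (9), the rounds after $\tau$ contribute at most $T\cdot R/T=R$ to the expected regret under $\mathbb P_0$. By (1), they contribute at most $\frac32\sqrt{TN}+K$ to the residual in every scenario.

For the earlier rounds, Jensen's inequality gives
$$\mathbb E_0[f_t(u_t)|\mathcal F_t]\ge f_t(m^t_t),\qquad\mathbb E_0[p_{e(t)}g_t(u_t)|\mathcal F_t]\ge p_tg_t(n^t_t).$$
Their contribution to the left side of (8) is therefore at most
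$$\mathbb E_0\sum_t\chi_t\Big[\|x_t-m^t_t\|+p_t\|x_t-n^t_t\|+p_{e(t)}g_t(u_t)\Big].$$
The weight $\chi_tp_{e(t)}$ is constant on each block. So the last terms have a nonpositive sum on complete blocks, and the incomplete block contributes at most $\alpha K$. By the triangle inequality and the choice of $x_t$, the other terms total at most $S_1+S_2+S_3$, where
$$
\begin{aligned}
S_1&=\sum_t\mathbb E_0\|m^t_t-m^t_{t-1}\|,\\
S_2&=\alpha\sum_t\mathbb E_1\big[\chi_t\|n^t_t-n^t_{t-1}\|\big],\\
S_3&=\sum_t\mathbb E_0\big[\min\{1,p_{t-1}\}\,\|m^t_{t-1}-n^t_{t-1}\|\big].
\end{aligned}
$$

#### 6.2.3. Bounds on the three sums

*The sum $S_1$.* Lemma 5 with $Y_j=1$ and Cauchy–Schwarz give $S_1\le\sqrt{2TN}$.

*The sum $S_2$.* Consider a block $(\sigma,e]$, with indicator $\chi$, on which $u$ has path length $\Pi$. Apply Lemma 5 under $\mathbb P_1$ to the points $m^t_e$ for $\sigma<t\le e$, with the constant weight $\chi$. Bound the initial conditional variance by the squared distance to $m^{\sigma+1}_\sigma$. A change of measure and Jensen's inequality then give
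$$\alpha\sum_{\sigma<t\le e}\mathbb E_1\big[\chi\|n^t_t-n^t_{t-1}\|^2\big]\le\mathbb E_0\Big[\chi\,p_e\big(\|m^{\sigma+1}_e-m^{\sigma+1}_\sigma\|^2+2\Pi\big)\Big].$$
The weight $\chi p_e$ is at most the running maximum of $p_{t\wedge\tau}$ over time $0$ and the block ends. Let $Y$ be the final value of this maximum. Then $Y\le\min\{Y,\alpha T/R\}+p_\tau$, so (9) and optional stopping give
$$\mathbb E_0Y\le\alpha\big(2+\ln(T/R)\big)\le2\alpha L_1.$$
Sum over the blocks, and apply Lemma 5 under $\mathbb P_0$ along the block ends to the points $u_{\sigma+1}$. The total is at most $(2N+2P)\mathbb E_0Y\le8\alpha NL_1$. By Cauchy–Schwarz, $S_2\le\alpha\sqrt{8TNL_1}$.

*The sum $S_3$.* Put $\theta=1+\ln(1+1/\alpha)$ and $\varphi(p)=p\ln p-(1+p)\ln(1+p)$. Then $\varphi\le0$, $-\varphi(\alpha)\le\alpha\theta$ and $\varphi''(p)=1/(p(1+p))$. For $a,b>0$, let
$$\beta=\varphi(b)-\varphi(a)-\varphi'(a)(b-a),\qquad\omega=\frac{\max\{a,b\}}{1+a}.$$
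We claim that
$$\frac{|b-a|}{1+a}\le\sqrt{2\beta\omega},\qquad\omega\le3\min\{1,\max\{a,b\}\}+5\beta.\tag{10}$$
For the first inequality, if $b\le a$, use $\varphi''\ge1/(a(1+a))$ on $[b,a]$. If $r=b/a>1$, use $\varphi''(p)\ge a/((1+a)p^2)$ on $[a,b]$, together with $r-1-\ln r\ge(r-1)^2/(2r)$. The second inequality is immediate when $b\le3(1+a)$. Otherwise $b-a\ge2b/3$, and the first inequality gives $\omega\le9\beta/2$.

For round $t$, let $\beta_t,\omega_t$ correspond to $a=p_{t-1}$ and $b=p_{e(t)}$, and put $D_t=\|m^t_{e(t)}-m^t_{t-1}\|\le1$. The definitions give the covariance identity
$$p_{t-1}(n^t_{t-1}-m^t_{t-1})=\mathbb E_0\big[(p_{e(t)}-p_{t-1})(m^t_{e(t)}-m^t_{t-1})\,\big|\,\mathcal F_{t-1}\big].$$
Since $\min\{1,a\}/a\le2/(1+a)$, the $t$-th term of $S_3$ is at most $2\,\mathbb E_0[\sqrt{2\beta_t\omega_t}\,D_t]$.

Restrict $t$ to one residue class modulo $K$. The intervals $(t-1,e(t)]$ are then disjoint. As $\mathbb E_0\varphi(p_s)$ is nondecreasing in $s$,
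$$\sum_t\mathbb E_0\beta_t\le\mathbb E_0\varphi(p_T)-\varphi(\alpha)\le\alpha\theta.$$
We also have two bounds on $\sum_t\mathbb E_0[\omega_tD_t^2]$.

- There are at most $2T/K$ terms, and $\mathbb E_0\omega_t\le2\alpha$. So the sum is at most $4\alpha T/K$.
- Let $Y_s=\min\{1,\max_{r\le s}p_r\}$, so that $\mathbb E_0Y_T\le\alpha\theta$ by (9). Apply Lemma 5 along the successive times $t-1,e(t)$, listing each $u_t$ twice. This gives $\sum_t\mathbb E_0[Y_{e(t)}D_t^2]\le2N\alpha\theta$. By (10), the sum is at most $6N\alpha\theta+5\alpha\theta\le11N\alpha\theta$.

Applying Cauchy–Schwarz within each of the $K$ classes,
$$S_3\le2K\sqrt{2\alpha\theta\,\min\{11N\alpha\theta,\ 4\alpha T/K\}}\le10\,\alpha\,\psi(\theta).$$
Since $1+1/\alpha\le(1+A/R)(1+R/(A\alpha))$, we have $\theta\le L_2+R/(A\alpha)$. By concavity, $\psi$ has slope at most $A$ on $[1,\infty)$. Hence $S_3\le10\alpha\psi(L_2)+10R$.

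Altogether, the left side of (8) is at most
$$11R+\sqrt{2TN}+\alpha\Big(\sqrt{8TNL_1}+\tfrac32\sqrt{TN}+2K+10\psi(L_2)\Big)\le13R+\alpha C.\qquad\square$$

### 6.3. Proof of Proposition 3

Each construction is a random instance with a benchmark $u$ and a nonnegative martingale of prices. Let $p_0$ be its initial value and $p$ its final value. Every algorithm will satisfy
$$\mathbb E\sum_t\big(f_t(x_t)+p\,g_t(x_t)\big)=0.\tag{11}$$
Call $-\sum_tf_t(u_t)$ the benchmark's *gain*. If an algorithm guarantees regret $R$ and residual $C$, then (11) implies
$$C\ge\big(\mathbb E[\text{gain}]-R\big)/p_0.\tag{12}$$
All functions are linear, so the origin is always a benchmark. In unused rounds, $f_t=g_t=0$.

Escalating prices are familiar from Immorlica et al. (2022), and random-walk prices from Braverman et al. (2025). The high-dimensional source of the $\sqrt T$ factor in Part 1 is in the spirit of the lower bound of Sinha & Vaze (2024).

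**Part 1.** Let $n=\lfloor N\rfloor$, $m=\lfloor\log_2(T/(12R))\rfloor\ge1$ and $k=\lfloor T/(mn)\rfloor$. Since $mn\le TN/R\le T$, we have $k\ge T/(2mn)$. Use $m$ stages, each made of $n$ segments of $k$ rounds.

Let $\mathcal X$ be the ball of radius $1/2$ with coordinates $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_T$. The price in the first stage is $p_0=2^{2-m}\sqrt k$. Between stages, it doubles or falls to zero with equal probability. With independent uniform signs $\sigma_t$, round $t$ of stage $j$ has
$$g_t=\frac{\xi_j}{2\sqrt k}+\frac{\sigma_t\zeta_t}2,\qquad f_t=-\frac{p_j\,\xi_j}{2\sqrt k},$$
where $p_j\le2\sqrt k$ is the price in stage $j$. Assumption (A2) holds. So does (11), because $x_t$ depends only on $p_1,\dots,p_j$ and earlier signs.

Let $j$ be the last stage with a positive price. On each segment $I$ of that stage, the benchmark takes $\xi_j=1/3$ and $\zeta_t=-\sigma_t/(3\sqrt k)$ for $t\in I$, with all other coordinates zero. Before and after the stage, it stays at its first and last such point. Its path length is at most $n-1\le P$, and $g_t(u_t)=0$ in every round.

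The gain is $2^{j-1}p_0n\sqrt k/6$, and each value of $j$ has probability at least $2^{-j}$. Also $R/p_0\le T/(48\sqrt k)\le mn\sqrt k/24$. By (12),
$$C\ge mn\sqrt k/24=\Omega(\sqrt{TNL_1}).$$

**Part 2.** Let $k=\lfloor K/3\rfloor\ge K/5$. Use phases $i=0,\dots,J+1$ of $k$ rounds each, which fit because $(J+2)k\le JK\le T$. Let $\mathcal X$ be the ball of radius $1/2$ in $\mathbb R^J$, and interpret $\xi_i=0$ for $i\notin\{1,\dots,J\}$. In phase $i$, set
$$g_t=(\xi_i-\xi_{i-1}-\xi_{i+1})/2,\qquad f_t=-p_i\,g_t.$$
The price starts at $p_0=2^{-J-1}$. Between phases, it doubles or falls to zero with equal probability. It never exceeds $1$, and (11) holds.

For $1\le j\le J$, consider the static point whose only nonzero coordinate is $\xi_j=1/2$. Its constraint values are $-\frac14,\frac14,-\frac14$ in phases $j-1,j,j+1$, and zero elsewhere. A window of $K\ge3k$ rounds that meets phase $j$ contains a whole neighboring phase. So this point is a sliding benchmark.

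With probability $2^{-j-1}$, phase $j$ is the last with a positive price, and this point then gains $2^jp_0k/8$. In the remaining cases, use the origin. The expected gain is $Jkp_0/16$, so (12) gives $C\ge KJ/80-4^JR$.

**Part 3.** Let $\mathcal X=[-\frac12,\frac12]$, and put
$$k=\lfloor K/2\rfloor,\qquad S=\min\{\lfloor P\rfloor,\lfloor T/(KJ)\rfloor\}\ge1,\qquad n=\lceil2\sqrt S\,\rceil\le3\sqrt S.$$
Use $J$ stages of $S$ blocks. In each block, $g_t(x)=x$ for $k$ rounds, then $g_t(x)=-x$ for $k$ rounds, and $g_t=0$ in any remaining round. Set $f_t=-p_tg_t$.

Put $p_0=4^{-J}$ and $a_j=4^{j-1}p_0$. Stage $j$ starts at price $a_j$ or $0$. After the first $k$ rounds of each block, the price moves by $\pm a_j/n$ with equal probability, provided it lies in $(0,2a_j)$. At the end of the stage, a price $z$ jumps to $4a_j$ with probability $z/(4a_j)$, and to $0$ otherwise. The price is a martingale in $[0,1]$, so (11) holds, and stage $j$ starts at $a_j$ with probability $p_0/a_j$.

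Suppose stage $j$ starts at $a_j$. By Kolmogorov's inequality, the walk reaches an endpoint with probability at most $S/n^2\le1/4$. The closing jump goes to zero with conditional probability at least $1/2$. So with probability at least $3/8$, all $S$ moves occur and the closing jump goes to zero. This can happen in at most one stage.

In that stage, the benchmark plays $+\frac12$ in blocks where the price falls and $-\frac12$ in blocks where it rises. At all other times it plays $0$. Every block is balanced, and the path length is at most $S\le P$. The gain is $Ska_j/(2n)\ge k\sqrt S\,a_j/6$.

The expected gain is therefore at least $Jk\sqrt S\,p_0/16$. Finally, $k\ge K/3$ and $S\ge\min\{N/3,\,T/(2KJ)\}$, so $Jk\sqrt S/16\ge\psi(J)/96$. The claim follows from (12). $\square$

### 6.4. Proof of Theorem 1

For the upper bound, apply Proposition 2 with $R/13$ in place of $R$. This increases $L_1$ and $L_2$ by at most $\ln13$. Concavity of $\psi$ and the trivial bound $\mathrm{Ctr}(T)\le T$ give $C_{\rm sl}(R)\le C_{\rm dj}(R)=O(\Xi)$.

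For the lower bounds, let $C=C_{\rm sl}(R)$ if $P<1$, and $C=C_{\rm dj}(R)$ otherwise. Part 1 of Proposition 3 gives $C=\Omega(\sqrt{TNL_1})$. It remains to show that $C+R=\Omega(\min\{T,\psi(L_2)\})$.

If $A<1024R$, then $\psi(L_2)\le AL_2=O(R)$, and we are done. This case includes $K\le2$.

Otherwise, take
$$J=\min\big\{\lfloor T/K\rfloor,\ \lfloor\log_4(A/(256R))\rfloor\big\}\ge1.$$
If $P<1$, apply Part 2, noting that $\psi(J)\le\sqrt2KJ$. If $P\ge1$, apply Part 3. In both cases,
$$C\ge\psi(J)/128-A/256\ge\psi(J)/256.$$
If $J=\lfloor T/K\rfloor$, then $\psi(J)\ge KJ\ge T/2$. Otherwise $J=\Omega(L_2)$, and concavity gives $\psi(J)=\Omega(\psi(L_2))$. $\square$

### 6.5. Proof of Theorem 2

Apply Proposition 1 with $R=\sqrt{TN}$, using the profile rule if $K\ge2$ and the zero rule if $K=1$. Since $L=O(\log T)$, this gives the upper bound.

For the lower bound, Part 1 of Proposition 3 gives $C_{\rm sl}(R)=\Omega(\sqrt{TN})$. This suffices when $K\le640R$. When $K>640R$, Part 2 with $J=1$ also gives $C_{\rm sl}(R)\ge K/160$. $\square$
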